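\documentclass{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\B}{\mathcal B}
\newcommand{\ER}{\exists\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{On the best bilinear form for the quadratic vector equation of a Markovian Binary Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extinction probability of a Markovian Binary Tree solves an equation $x=a+b(x,x)$. Many nonnegative bilinear forms give the same equation, and the speed of several iterations depends on which one is used. We ask how much the best form can gain, and whether it can be found. We consider supercritical problems with an irreducible mean matrix and a positive minimal solution. For the depth iteration, an optimal form is obtained by sorting the types and desymmetrizing. For the Perron iteration, we give a condition under which some form, depending on the solution, makes the local convergence quadratic. On the random test problem of Bini, Meini and Poloni this condition holds with probability tending to one as the size grows, whereas the symmetrized form almost surely has a positive convergence factor. In the worst case, the choice is intractable. Deciding whether some form gives the Perron iteration a local convergence factor below one is complete for the existential theory of the reals. For every fixed $T\ge1$, it is NP-hard to distinguish problems in which some form has factor $0$ from problems in which every form has factor above $T$. Both hardness results hold arbitrarily close to criticality.
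\end{abstract}

\section{Introduction}
In a Markovian Binary Tree (MBT) with $N$ types, an individual of type $i$ dies with probability $a_i$, and with probability $b_{ijk}$ it is replaced by a \emph{mother} of type $j$ and a \emph{child} of type $k$. The vector $x^*$ of extinction probabilities is the minimal nonnegative solution of the quadratic vector equation
\begin{equation}\label{qve}
x=a+b(x,x),\qquad b(u,v)_i:=\sum_{j,k}b_{ijk}u_jv_k .
\end{equation}
The vector $e$ of all ones is also a solution. Throughout the paper we assume that
\begin{equation}\label{ass}
R:=b(e,\cdot)+b(\cdot,e)\text{ is irreducible},\qquad \rho(R)>1,\qquad x^*>0,
\end{equation}
where $\rho$ is the spectral radius. The survival probability $y^*:=e-x^*$ then satisfies $0<y^*<e$ and solves
\begin{equation}\label{opt}
y=Ry-b(y,y).
\end{equation}
We set
\[
M:=b(x^*,\cdot)+b(\cdot,x^*),\qquad \beta:=b(y^*,y^*).
\]
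Since $(I-M)y^*=\beta>0$, we have $\rho(M)<1$. By \cite[Theorem~2]{BMP}, a positive solution $x$ of \eqref{qve} is minimal if and only if $I-b(x,\cdot)-b(\cdot,x)$ is an M-matrix. The same identity therefore shows that $y^*$ is the only solution of \eqref{opt} with $0<y<e$.

The names ``mother'' and ``child'' have no effect on extinction. We may replace $b$ by any member of
\[
\B:=\{c:\ c_{ijk}\ge0,\ c_{ijk}+c_{ikj}=b_{ijk}+b_{ikj}\text{ for all }i,j,k\},
\]
and $x^*$, $R$, $M$ and $\beta$ do not change. We call the members of $\B$ \emph{forms}. The set $\B$ is a box. It contains the transpose $b^T(u,v):=b(v,u)$, and its centre is the symmetrization $b^S:=(b+b^T)/2$. Given any numbering of the types, we obtain a vertex of $\B$ by always choosing as mother the type that comes first. We call such a vertex a \emph{desymmetrization}.

Newton's method for \eqref{qve} is the same for all forms. This is not true of the depth and order iterations \cite{BKT}, the thicknesses iteration \cite{HLR}, or the Perron iteration of Meini and Poloni \cite{MP}, as is pointed out in \cite{MP,P}. It is proved in \cite{MP} that the convergence factor of the Perron iteration tends to zero along an analytic family of problems approaching an irreducible critical one. Bini, Meini and Poloni \cite{BMP} compare $b$, $b^T$, $b^S$ and two desymmetrizations experimentally. They recommend $b^S$, and leave the best choice undetermined. We know of no later result on this choice.

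In this paper we optimize over the whole box $\B$. For the depth iteration the answer is simple: some desymmetrization is optimal, and changing the form between steps cannot improve the asymptotic rate.

For the Perron iteration, the form can change the \emph{order} of convergence. Under a supply--demand condition, there is a form, depending on $y^*$, for which the iteration converges locally quadratically. We prove that the condition holds with high probability on large supercritical instances of the random test problem of \cite{BMP}. Almost surely, none of the five forms compared there has convergence factor zero.

On the other hand, we show that the set of forms with convergence factor less than one can be the solution set, in a cube, of any rational system of strict biaffine inequalities. The same holds for factor zero and biaffine equations. Hence the existence of either kind of form is complete for the class $\ER$ of problems that reduce in polynomial time to the existential theory of the reals. Moreover, unless $\mathrm P=\mathrm{NP}$, no polynomial-time rule for choosing the form keeps the factor bounded on all problems in which a desymmetrization has factor zero.

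Spectral optimization has been studied in other settings. The Perron root can be optimized efficiently over nonnegative matrices whose rows vary independently \cite{BN,Pr}, and our treatment of the depth iteration uses the row-improvement argument of that theory. For matrices of arbitrary sign, finding a stable member of an interval family is NP-hard \cite{BT}; recent hardness results for output feedback stabilization are in \cite{ACNT,Liu}. These results do not apply directly here, since the Jacobian of the Perron iteration is a rational function of a nonnegative tensor and cannot be prescribed or rescaled freely.

Section~\ref{sec:depth} treats the classical iterations. Section~\ref{sec:factor} describes the convergence factor of the Perron iteration. Section~\ref{sec:quad} gives the condition for quadratic convergence, and Section~\ref{sec:rand} verifies it for random problems. In Section~\ref{sec:univ} we construct problems with a prescribed set of good forms, and in Section~\ref{sec:compl} we derive the complexity results. Section~\ref{sec:conc} contains final remarks.

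\section{The best form for the classical iterations}\label{sec:depth}
Given forms $c_0,c_1,\dots\in\B$, consider the iteration
\begin{equation}\label{depth}
\bigl(I-c_k(\cdot,x^{(k)})\bigr)x^{(k+1)}=a,\qquad x^{(0)}=0 .
\end{equation}
In the terminology of \cite{BMP}, depth is the choice $c_k=b$, order is $c_k=b^T$, and thicknesses alternates between the two. For every choice, the iterates are well defined, nondecreasing and bounded by $x^*$ \cite[Theorem~9 and Remark~12]{P}. Their limit solves \eqref{qve}, so it is $x^*$. For a fixed form $c$, the convergence factor is
\[
d(c):=\rho\bigl((I-c(\cdot,x^*))^{-1}c(x^*,\cdot)\bigr).
\]
A related spectral radius describes the memory used by a fixed depth-first scheduler \cite[Theorem~4.5]{BEKL}. The next result identifies the minimum $d_*$ of $d$ on $\B$.

\begin{theorem}\label{th:depth}
Under \eqref{ass}, the following statements hold.
\begin{enumerate}
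\item $d(c)\le\rho(M)\le d(b^S)^{1/2}$ for every $c\in\B$.
\item Some desymmetrization $c'$ has $d(c')=d_*$.
\item For every sequence of forms in \eqref{depth}, $\liminf_k\|x^*-x^{(k)}\|^{1/k}\ge d_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $x=x^*$. For $\tau>0$, the matrix $M_\tau(c):=c(\cdot,x)+\tau^{-1}c(x,\cdot)$ has the zero pattern of $R$. By the regular splitting theorem,
\begin{equation}\label{split}
d(c)<\tau\iff\rho(M_\tau(c))<1 .
\end{equation}
For $\rho(M)<\tau<1$ we have $M_\tau(c)\le M/\tau$, so $d(c)\le\rho(M)$. Since $b^S(\cdot,x)=b^S(x,\cdot)=M/2$, we have $d(b^S)=\rho(M)/(2-\rho(M))\ge\rho(M)^2$. This proves the first statement.

Now put $\tau=d_*$. No matrix $c(x,\cdot)$ has a zero row, so $0<\tau<1$. By \eqref{split} and continuity, $\rho(M_\tau(c))\ge1$ for all $c$, with equality at a minimizer $\hat c$ of $d$. Let $u>0$ be the Perron vector of $M_\tau(\hat c)$. Number the types so that $u_j/x_j$ is nonincreasing, and let $c'$ be the corresponding desymmetrization. The expression
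\[
(M_\tau(c)u)_i=\sum_{j,k}c_{ijk}x_jx_k\Bigl(\frac{u_j}{x_j}+\frac1\tau\frac{u_k}{x_k}\Bigr)
\]
is smallest when the smaller ratio is always in second position, that is, for $c=c'$. Thus $M_\tau(c')u\le u$. Equality must hold, since $M_\tau(c')$ is irreducible with spectral radius at least one. This gives $(I-c'(\cdot,x))^{-1}c'(x,u)=\tau u$, so $d(c')=\tau$.

We have also shown that $M_\tau(c)u\ge u$ for every $c\in\B$. The errors $h_k:=x-x^{(k)}$ satisfy
\[
\bigl(I-c_k(\cdot,x^{(k)})\bigr)h_{k+1}=c_k(x,h_k),
\]
so they are positive. Let $C:=\max_j(u_j/x_j)/\min_j(u_j/x_j)$, so that $c(u,x)\le C\,c(x,u)$ for all $c$. Given $\eta>0$, for large $k$ we have $x^{(k)}\ge(1-\eta)x$, and therefore
\[
\bigl(I-c_k(\cdot,x^{(k)})\bigr)u\le u-(1-\eta)c_k(u,x)\le(\tau^{-1}+C\eta)\,c_k(x,u).
\]
For such $k$ and $\alpha>0$, the bound $h_k\ge\alpha u$ implies $h_{k+1}\ge\alpha u/(\tau^{-1}+C\eta)$. Letting $\eta\to0$ gives the last statement.
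\end{proof}

In particular, thicknesses never has a better asymptotic rate than the best desymmetrization. The proof also shows that, for $0<\tau<1$, we have $d_*\ge\tau$ if and only if some $u\ge0$ with $e^Tu=1$ satisfies
\[
u_i\le(Mu)_i+(\tau^{-1}-1)\sum_{j,k}b_{ijk}\min(u_jx^*_k,\,x^*_ju_k)\qquad\text{for all }i .
\]
Indeed, the right-hand side is $\min_c(M_\tau(c)u)_i$. Once $x^*$ is known, this is a linear programming problem.

\section{The convergence factor of the Perron iteration}\label{sec:factor}
Fix a vector $w>0$; the choice made in \cite{BMP,MP} is the Perron vector of $R^T$. For $c\in\B$ and $z$ near $y^*$, the matrix $H_z:=R-c(z,\cdot)$ is nonnegative and irreducible. Let $G_c(z)$ be its Perron vector $u$, scaled so that
\begin{equation}\label{norm}
w^T\bigl(u-Ru+b(u,u)\bigr)=0 .
\end{equation}
The Perron iteration is $y^{(k+1)}=G_c(y^{(k)})$. The map $G_c$ is analytic near its fixed point $y^*$. We denote its Jacobian there by $J_c$, and call
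\[
r(c):=\rho(J_c)
\]
the \emph{convergence factor} of $c$. If $r(c)<1$, the iteration converges locally. If $r(c)=0$, the local errors decay faster than every geometric sequence. If $r(c)>1$, the fixed point is unstable.

Put
\[
H:=H_{y^*}=M+c(\cdot,y^*),\qquad \sigma^T:=w^T(I-M),
\]
and note that $\sigma^Ty^*=w^T\beta>0$. We use the Jacobian formula of \cite{MP} in the following form.

\begin{lemma}\label{lem:jac}
The vector $J_ch$ is the unique $g$ such that
\begin{equation}\label{jac}
(I-H)g+c(h,y^*)\in\spn(y^*),\qquad\sigma^Tg=0 .
\end{equation}
\end{lemma}
\begin{proof}
Differentiating the eigenvalue equation and \eqref{norm} gives \eqref{jac}. If $(I-H)g=\alpha y^*$, multiplication by the left Perron vector of $H$ gives $\alpha=0$. Then $g$ is a multiple of $y^*$, and $\sigma^Tg=0$ forces $g=0$.
\end{proof}

Notice that $1$ is never an eigenvalue of $J_c$. If $J_ch=h$, then $(I-M)h=\alpha y^*$ and $0=\sigma^Th=\alpha w^Ty^*$, so $h=0$. Hence the Perron--Newton method of \cite{BMP}, which is Newton's method for $z=G_c(z)$, converges locally quadratically with every form. We do not consider it further.

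For $0<\eps<1$, we call a problem \emph{$\eps$-uniform} if $R$ is irreducible and $a=\frac{1-\eps}2e$. Such a problem satisfies \eqref{ass}, with
\[
\rho(R)=1+\eps,\qquad y^*=\frac{2\eps}{1+\eps}\,e .
\]
Thus it is close to critical when $\eps$ is small. We write
\[
q:=1-\eps,\qquad K_c:=\frac2{1+\eps}\,c(\cdot,e),\qquad K:=K_{b^S}=\frac{R}{1+\eps}.
\]
The stochastic matrix $K_c$ gives the law of the type of the mother.

\begin{lemma}\label{lem:unif}
For an $\eps$-uniform problem, let $\chi_c(s)$ be the determinant of the map induced on $\mathbb C^N/\spn(e)$ by
\begin{equation}\label{pencil}
I-sK-(s-q)(K_c-K).
\end{equation}
For every $w>0$, the nonzero eigenvalues of $J_c$ are the numbers $\eps/(1-s)$ with $\chi_c(s)=0$.
\end{lemma}
\begin{proof}
We have $c(\cdot,y^*)=\eps K_c$ and $H=qK+\eps K_c$. The matrix $I-H$ is invertible on the quotient. By Lemma~\ref{lem:jac}, $J_ce=0$, and $J_c$ induces $-\eps(I-H)^{-1}K_c$ on the quotient. So $\mu\ne0$ is an eigenvalue if and only if $I-H+(\eps/\mu)K_c$ is singular there. Finally, \eqref{pencil} equals $I-H+(1-s)K_c$; in particular, $\chi_c(1)\neq0$.
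\end{proof}

\section{Forms with quadratic convergence}\label{sec:quad}
In this section and the next, we write $y=y^*$. For a set $U$ of types, let $y_U$ be the vector that agrees with $y$ on $U$ and vanishes elsewhere. Put
\[
\pi_j:=\frac{\sigma_jy_j}{\sigma^Ty},\qquad\pi(U):=\sum_{j\in U}\pi_j .
\]
The ratio $\sum_kc_{ijk}y_jy_k/\beta_i$ is the probability that the mother has type $j$, given that a parent of type $i$ splits and both resulting families survive. The following theorem shows that it pays to make this law equal to $\pi$ for every parent.

\begin{theorem}\label{th:quad}
Under \eqref{ass}, there is a form $c\in\B$ with
\begin{equation}\label{rank1}
c(\cdot,y)=\frac{\beta\sigma^T}{\sigma^Ty}
\end{equation}
if and only if
\begin{equation}\label{hall}
b(y_U,y_U)\le\pi(U)\,\beta\qquad\text{for every set $U$ of types.}
\end{equation}
For such a form, $J_c^2=0$, and the Perron iteration started sufficiently near $y$ converges with
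\[
\|y^{(k+1)}-y\|=O(\|y^{(k)}-y\|^2),\qquad k\ge1 .
\]
\end{theorem}
\begin{proof}
If \eqref{rank1} holds, then $\pi(U)\beta=c(y_U,y)\ge b(y_U,y_U)$.

Conversely, assume \eqref{hall}, which implies $\pi\ge0$, and fix $i$. Give each unordered pair $\{j,k\}$ with $j\ne k$ the supply $(b_{ijk}+b_{ikj})y_jy_k$, and each singleton $\{j\}$ the supply $b_{ijj}y_j^2$. Each of these sets may ship only to its own elements, and type $j$ can receive at most $\pi_j\beta_i$. Condition \eqref{hall} says that the supply which can be shipped only into $U$ is at most the capacity of $U$. By the max-flow min-cut theorem, all of the supply can be shipped. Total supply and total capacity both equal $\beta_i$, so type $j$ receives exactly $\pi_j\beta_i$. Define $c_{ijk}y_jy_k$ to be the amount sent from $\{j,k\}$ to $j$. Then $c\in\B$ and $\sum_kc_{ijk}y_jy_k=\pi_j\beta_i$, which is \eqref{rank1}.

By \eqref{rank1} and Lemma~\ref{lem:jac}, $J_c$ vanishes on $\ker\sigma^T$, and its range lies in $\ker\sigma^T$. Hence $J_c^2=0$, and the iteration converges locally. For $k\ge1$, the iterate $y^{(k)}=y+h$ satisfies \eqref{norm}, that is, $\sigma^Th=-w^Tb(h,h)$. Thus $h$ is within $O(\|h\|^2)$ of $\ker\sigma^T$, and
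\[
G_c(y+h)-y=J_ch+O(\|h\|^2)=O(\|h\|^2).\qedhere
\]
\end{proof}

The flow argument is the fractional version of the classical criterion for orienting a graph with prescribed degrees \cite{Hak}. Given $y$ and $w$, it produces the form from $N$ maximum flow computations.

Condition \eqref{hall} is needed only to keep $c$ nonnegative. Put $\ell:=\sigma/(\sigma^Ty)$ and $E:=\beta\ell^T-b(\cdot,y)$, so that $Ey=0$. The bilinear map
\[
c(u,v):=b(u,v)+(\ell^Tv)Eu-(\ell^Tu)Ev
\]
defines the same equation and always satisfies \eqref{rank1}, though it may have negative entries. Suppose that $\sigma>0$, as is the case for $w^T=e^T(I-M)^{-1}$. Then $H=M+\beta\ell^T$ is positive, and the proof of quadratic convergence applies unchanged.

Since $y$ is unknown in practice, it is natural to impose \eqref{rank1} at the current iterate $z$ instead. Put $M_z:=R-b(z,\cdot)-b(\cdot,z)$ and $\sigma_z^T:=w^T(I-M_z)$. The matrix used in the step is then
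\[
M_z+\frac{b(z,z)\sigma_z^T}{\sigma_z^Tz},
\]
and the form itself need not be computed. If $\sigma>0$ and $z$ is near $y$, this matrix is positive. If $z$ also satisfies \eqref{norm}, then $\sigma_z^Tz=w^Tb(z,z)$, so $w^T$ is a left eigenvector with eigenvalue $1$. The Perron vector is therefore a multiple of $(I-M_z)^{-1}b(z,z)$, which is the Newton iterate for \eqref{opt}. Choosing the mother afresh in this way turns the Perron iteration into Newton's method followed by the scaling \eqref{norm}.

\section{On the random test problem}\label{sec:rand}
Problem P2 of \cite{BMP} is built from independent variables $\xi_{ijk}$, uniform on $[0,1]$, and a parameter $\lambda>0$, by setting
\[
Z:=\lambda+\max_i\sum_{j,k}\xi_{ijk},\qquad b:=\xi/Z,\qquad a:=e-b(e,e)>0 .
\]
For large $N$ it is supercritical, that is, $\rho(R)>1$, for $\lambda$ up to about $N^2/2$. Symmetrization gave the lowest iteration counts on this problem in \cite{BMP}. The next result shows that for large $N$ it is not optimal.

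\begin{theorem}\label{th:rand}
For this problem, let $w$ be the Perron vector of $R^T$.
\begin{enumerate}
\item With probability tending to one as $N\to\infty$, condition \eqref{hall} holds for every $\lambda>0$ such that $\rho(R)>1$. For each such $\lambda$, some $c\in\B$ then gives local quadratic convergence.
\item Fix $N\ge2$ and $\lambda>0$. Almost surely on the event $\rho(R)>1$, we have $r(c)>0$ for $c=b$, $b^T$, $b^S$ and for every desymmetrization.
\end{enumerate}
\end{theorem}
\begin{proof}
By Hoeffding's inequality and a union bound, with probability tending to one we have
\begin{equation}\label{conc}
\Bigl|\sum_k(\xi_{ijk}+\xi_{ikj})-N\Bigr|\le N^{3/4},\qquad
\Bigl|\sum_{j\in U,\,k\in V}\bigl(\xi_{ijk}-\tfrac12\bigr)\Bigr|\le N^{7/4}
\end{equation}
for all $i,j$ and all sets $U,V$. For the second family there are $N4^N$ inequalities, each failing with probability at most $2\exp(-2N^{3/2})$. Assume \eqref{conc}. Below, $\sim$ means that the ratio tends to one, and all estimates are uniform in the indices and in $\lambda$.

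We first show that $y$ is nearly constant. Let $\bar y$ be the mean of its entries. Since $R_{ij}\sim N/Z$, we have $w_i\sim w_j$ and $(Ry)_i\sim N^2\bar y/Z$. From $y\le e$ we get $\beta\le Ry/2$. As $y=Ry-\beta$, it follows that $Ry/2\le y\le Ry$, so $y\le3\bar ye$ for large $N$. A bilinear function on a product of cubes takes its extreme values at vertices, so the second bound in \eqref{conc} gives
\[
|Z\beta_i-N^2\bar y^2/2|\le9\bar y^2N^{7/4}.
\]
Hence $\beta_i\sim N^2\bar y^2/(2Z)$. Using $y=Ry-\beta$ and $\beta\le Ry/2$ again, we obtain $y_i\sim\bar y$.

Next we estimate $\pi$. We have
\[
\alpha_{ij}:=\sum_k(b_{ijk}+b_{ikj})y_jy_k\sim\frac{N\bar y^2}Z\sim\frac{2\beta_i}N .
\]
Moreover, $\sigma_jy_j=\sum_iw_i\alpha_{ij}-(\rho(R)-1)w_jy_j$, and \eqref{opt} gives $(\rho(R)-1)w^Ty=w^T\beta$. Therefore
\[
\pi_j=\frac{\sum_iw_i\alpha_{ij}}{w^T\beta}-\frac{w_jy_j}{w^Ty}\sim\frac1N .
\]

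Put $m_i(U):=b(y_U,y_U)_i/\beta_i$ and $u:=|U|/N$. We must show that $m_i(U)\le\pi(U)$ for large $N$, where $\pi(U)=(1+o(1))u$. Since $\xi_{ijk}\le1$, we have $m_i(U)\le(2+o(1))u^2$, which suffices for $u\le1/3$. By \eqref{conc}, $m_i(U)=u^2+o(1)$, which suffices for $1/3\le u\le2/3$. If $u\ge2/3$, let $V$ be the complement of $U$ and $v:=1-u\le1/3$. Then
\[
1-m_i(U)=\sum_{j\in V}\frac{\alpha_{ij}}{\beta_i}-m_i(V)\ge\Bigl(\frac43-o(1)\Bigr)v\ge\pi(V)=1-\pi(U).
\]
This proves the first statement.

For the second, let $\Omega$ be the open set of positive tensors $b$ with $b(e,e)<e$ and $\rho(R)>1$. It is connected: by increasing entries, we can move within $\Omega$ from any point into the convex subset where $e/2<b(e,e)<e$. The implicit function theorem and the uniqueness of $y^*$ show that $y^*$ is analytic in $b$. Each of the finitely many forms $c$ in the statement is linear in $b$. So $\operatorname{tr}J_c$ is analytic on $\Omega$, and continuous wherever \eqref{ass} holds.

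Consider the $\eps$-uniform problem with $b_{ijk}=0$ for $j\ne k$ and $K=\frac12(I+ee^T/N)$. It lies in the closure of $\Omega$ and has a single form. By Lemma~\ref{lem:unif}, its Jacobian has $-\eps$ as its only nonzero eigenvalue. Hence $\operatorname{tr}J_c$ is not identically zero on $\Omega$, and its zero set has measure zero. The map $b\mapsto\xi=\lambda b/(1-\max_ib(e,e)_i)$ is locally Lipschitz, so the corresponding set of $\xi$ has measure zero too.
\end{proof}

\section{Problems with a prescribed set of good forms}\label{sec:univ}
Fix a rational $\eps\in(0,1)$. Let $t=(t_1,\dots,t_n,t'_1,\dots,t'_n)$ range over the cube $[-1,1]^{2n}$, and put $t_0=t_0'=1$. A function of $t$ is \emph{biaffine} if it is a linear combination of the products $t_it'_j$ with $0\le i,j\le n$.

We call a problem \emph{cubical} if it is $\eps$-uniform, $R>0$, and there is an affine bijection $t\mapsto c_t$ from the cube onto $\B$ which satisfies $c_{-t}=c_t^T$ and sends every vertex to a desymmetrization. In particular, $c_0=b^S$. The main result of this section shows that good forms can be prescribed by arbitrary biaffine conditions.

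\begin{theorem}\label{th:univ}
Let $f_1,\dots,f_p$ be biaffine functions with rational coefficients.
\begin{enumerate}
\item There is a cubical problem in which $r(c_t)<1$ if and only if $f_k(t)>0$ for all $k$.
\item Given an integer $T\ge1$ and a rational $\theta\in(0,1]$, there is a cubical problem in which $r(c_t)=0$ if and only if $f_k(t)=0$ for all $k$, and $r(c_t)>T$ whenever $\max_k|f_k(t)|\ge\theta$.
\end{enumerate}
These properties hold for every $w>0$. The problems have rational data and can be constructed, together with the map $t\mapsto c_t$, in time polynomial in the length of the input and, in the second case, in $T$.
\end{theorem}

We need two lemmas. The first builds an MBT in which $\chi_c$ has prescribed biaffine coefficients. It combines two familiar devices: writing a polynomial as a determinant by means of weighted paths \cite{Val}, and representing signs by doubling the vertices of a graph, as in \cite{BL}.

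\begin{lemma}\label{lem:gadget}
Let $g_k(t)=\sum_{i,j}g_{kij}t_it'_j$, for $k=1,\dots,m$, with $|g_{kij}|\le1$. Let $B$ be a real tridiagonal matrix of order $L\ge2$, and put
\[
\nu:=L+3n+1+\tfrac12(n+1)^2(m+1)(m+2).
\]
Let $\delta>0$, and let $S$ be a stochastic matrix of order $\nu$ with all entries at least $2\delta$ and with $S_{ij}>|B_{ij}|$ for $i,j\le L$. Then there is a cubical problem with $2\nu$ types for which
\[
\chi_{c_t}(s)=\frac{\det(I-sS)}{1-s}\,D_t(s),
\]
where
\begin{equation}\label{D}
D_t(s):=\det(I-sB)-\gamma s^L(s-q)^2\sum_{k=1}^mg_k(t)s^k,\qquad
\gamma:=\delta^{m+5}\prod_{l=1}^{L-1}B_{l,l+1}.
\end{equation}
\end{lemma}
\begin{proof}
We first construct a weighted directed graph. Start from the nodes $1,\dots,L$, with weight matrix $B$. Add nodes $u_1,\dots,u_n$, $v_1,\dots,v_n$ and $v'_0,\dots,v'_n$, and put $u_0:=L$ and $v_0:=v'_0$. Add an arc $v'_j\to1$ of weight $\delta$ for $0\le j\le n$.

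For $0\le i,j\le n$, let $z_{ij}$ be the number of zeros among the two indices $i,j$, and write
\[
\bigl(\delta(s-q)\bigr)^{z_{ij}}\sum_{k=1}^mg_{kij}s^k=\sum_{l=1}^{m+2}p_{ijl}s^l .
\]
Then $|p_{ijl}|\le(2\delta)^{z_{ij}}\le1$. For each $l$, add a path of length $l$ from $u_i$ to $v_j$ through new nodes. Its first $l-1$ arcs have weight $\delta$, and its last arc has weight $p_{ijl}\delta^{m+3-l}$. There are now $\nu$ nodes. Let $A$ be the weight matrix. Its entries outside $B$ have modulus at most $\delta$, so $|A|<S$ entrywise.

We \emph{mark} the $2n$ positions $(L,u_i)$ and $(v_j,v'_j)$ with $1\le i,j\le n$. The matrix $A$ vanishes there. Let $E_t$ have the entries $\delta t_i$ and $\delta t'_j$ at these positions, and zeros elsewhere.

In the graph of $sA+(s-q)E_t$, the added nodes span an acyclic subgraph, which is entered only from $L$ and left only towards $1$. The total weight of the paths through it from $L$ to $1$ is
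\[
\omega=\delta s\sum_{i,j}\bigl(\delta(s-q)\bigr)^{2-z_{ij}}t_it'_j\;\delta^{m+2}\sum_lp_{ijl}s^l
=\delta^{m+5}s(s-q)^2\sum_kg_k(t)s^k .
\]
Eliminating these nodes by a Schur complement gives
\begin{equation}\label{schur}
\det\bigl(I-sA-(s-q)E_t\bigr)=\det(I-sB-\omega e_Le_1^T)=D_t(s),
\end{equation}
where $e_1,e_L$ are coordinate vectors. The last equality holds because the $(1,L)$ entry of the adjugate of the tridiagonal matrix $I-sB$ is $s^{L-1}\prod_lB_{l,l+1}$.

We now define the MBT. Let $\Delta_{ij}$ be $\delta$ at the marked positions and $0$ elsewhere. Each node $i$ gives two types, $i^+$ and $i^-$. Every individual dies with probability $(1-\eps)/2$. Conditionally on splitting, it produces an unordered pair of types with the following probabilities:
\[
\begin{array}{c|ccc}
\text{parent}&\{j^+,j^+\}&\{j^-,j^-\}&\{j^+,j^-\}\\\hline
i^+&\frac12(S_{ij}+A_{ij})-\Delta_{ij}&\frac12(S_{ij}-A_{ij})-\Delta_{ij}&2\Delta_{ij}\\[3pt]
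i^-&\frac12(S_{ij}-A_{ij})&\frac12(S_{ij}+A_{ij})&0
\end{array}
\]
These numbers are nonnegative, and for each parent they sum to one.

A choice of mother arises only at a marked position $(i,j)$. If $\tau$ is the coordinate of $t$ attached to it, let $c_t$ choose $j^+$ as mother with probability $(1+\tau)/2$. This parametrizes all of $\B$, and $c_{-t}=c_t^T$. The marked positions lie in distinct columns, so the corresponding pairs $\{j^+,j^-\}$ are disjoint. Each vertex of the cube therefore comes from a numbering of the types. The entries of $K=K_{c_0}$ are $\frac12(S_{ij}\pm A_{ij})>0$, so the problem is cubical.

For a vector $h=(h^+,h^-)$, the table gives
\begin{align*}
(K_{c_t}h)^+&=\tfrac12S(h^++h^-)+(\tfrac12A+E_t)(h^+-h^-),\\
(K_{c_t}h)^-&=\tfrac12S(h^++h^-)-\tfrac12A(h^+-h^-).
\end{align*}
Thus $K_{c_t}$ acts as $S$ on the invariant subspace $\{h^+=h^-\}$, which contains $e$, and as $A+E_t$ on the quotient by this subspace. The matrix \eqref{pencil} acts on these two spaces as $I-sS$ and as $I-sA-(s-q)E_t$. The result follows from \eqref{schur}.
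\end{proof}

The perturbation in \eqref{D} is very small, since the entries of $A$ must be dominated by a stochastic matrix. The second lemma shows that the factor $s^L$ compensates for this. For a polynomial $P$, put $\|P\|:=\max_{|s|=1}|P(s)|$.

\begin{lemma}\label{lem:root}
Let $P\ne0$ have degree at most $\ell$, where $\ell\ge1$. Let $0<\varrho\le1$ and $h:=\varrho/(3\ell+1)$. If
\begin{equation}\label{Lbig}
L>\frac4h\Bigl(4+\bigl|\log\|P\|\bigr|+\ell\log\frac9h\Bigr),
\end{equation}
then $1-s^LP(s)$ has a zero with $|s-1|<\varrho$.
\end{lemma}
\begin{proof}
The $\ell+1$ open discs of radius $h$ centred at $\exp(3\mathrm ikh)$, for $k=0,\dots,\ell$, are disjoint and lie in $|s-1|<\varrho$. One of them, with centre $s_0$, contains no zero of $P$. Each zero $\zeta$ of $P$ then satisfies $1+|\zeta|\le2+|s_0-\zeta|\le(3/h)|s_0-\zeta|$. Factoring $P$, we obtain
\[
(h/3)^\ell\|P\|\le|P(s_0)|\le\|P\|.
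\]
Moreover, $|P'/P|\le2\ell/h$ on $|s-s_0|\le h/2$. This smaller disc contains $s_0\exp z$ whenever $|z|\le h/4$. For these $z$, let $\psi(z)$ be the analytic logarithm of $s_0^LP(s_0\exp z)$ that takes the principal value at $z=0$. Then
\[
|\psi(z)|\le|\psi(0)|+\ell\le4+\bigl|\log\|P\|\bigr|+\ell\log(3/h)+\ell<Lh/4 .
\]
By Rouch\'e's theorem, $Lz+\psi(z)=0$ for some $|z|<h/4$. The point $s=s_0\exp z$ satisfies $s^LP(s)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:univ}]
\emph{First statement.} By Lemma~\ref{lem:unif}, $r(c_t)<1$ if and only if $\chi_{c_t}$ has no zero in the closed disc $\mathcal D:=\{|s-1|\le\eps\}$. We place $p$ conjugate pairs of zeros on the boundary of $\mathcal D$, and let the sign of $f_k$ decide to which side the $k$th pair moves.

In Lemma~\ref{lem:gadget}, take $L=m=2p$ and
\[
\kappa:=\frac1{1+\eps},\qquad\delta:=\frac{1-\kappa}{3\nu},\qquad
S:=(\kappa-\delta)I+\frac{1-\kappa+\delta}\nu\,ee^T .
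\]
All entries of $S$ exceed $3\delta$, and its diagonal entries exceed $\kappa+2\delta$. The only zero of $\det(I-sS)/(1-s)$ is $1/(\kappa-\delta)$, which lies outside $\mathcal D$. For $k=1,\dots,p$, put
\[
s_k:=1+\eps\,\frac{1+\mathrm i\tau_k}{1-\mathrm i\tau_k},\qquad\tau_k:=\frac{k\delta}{2p}.
\]
These are distinct points of $\partial\mathcal D$ in the upper half-plane. They satisfy $|s_k|\ge1$ and $|s_k-1-\eps|\le\delta$, so $|s_k^{-1}-\kappa|\le\delta$. Let $B$ have the diagonal blocks
\[
\begin{bmatrix}\re s_k^{-1}&\im s_k^{-1}\\-\im s_k^{-1}&\re s_k^{-1}\end{bmatrix},
\]
the entries $B_{2k,2k+1}=\delta$ for $k<p$, and zeros elsewhere. Then $|B_{ij}|<S_{ij}$ and $\gamma\ne0$. The polynomial $C(s):=\det(I-sB)$ has exactly the simple zeros $s_k,\bar s_k$. Put
\[
\phi_k(s):=\frac{s_k-1}{s-s_k}+\frac{\bar s_k-1}{s-\bar s_k}.
\]
For $s\in\mathcal D$, each summand has the form $1/(z-1)$ with $|z|=|s-1|/\eps\le1$. Hence, away from the poles, $\re\phi_k\le-1$ on $\mathcal D$, with equality on $\partial\mathcal D$.

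Since $s(s-q)$ is coprime to $C$, there is a unique $Q_k\in\spn(s,\dots,s^{2p})$ such that
\[
\psi_k:=\frac{\gamma s^L(s-q)^2Q_k}{C}-\phi_k
\]
is a polynomial. Its coefficients solve a rational linear system. Define biaffine functions $g_l$ by
\[
\sum_{l=1}^{2p}g_l(t)s^l=\eta\sum_{k=1}^pf_k(t)Q_k(s).
\]
Here $\eta>0$ is so small that all coefficients of the $g_l$ have modulus at most one, and
\begin{equation}\label{small}
\eta\sum_k|f_k(t)|\bigl(1+|\psi_k(s)|\bigr)<1\qquad\text{for }t\in[-1,1]^{2n},\ s\in\mathcal D .
\end{equation}
Estimating each polynomial through its coefficients gives a rational $\eta$ of polynomial length. Now \eqref{D} becomes
\begin{equation}\label{ratio}
\frac{D_t}C=1-\eta\sum_kf_k(t)(\phi_k+\psi_k),\qquad
D_t(s_k)=-\eta f_k(t)(s_k-1)C'(s_k).
\end{equation}

If all $f_k(t)$ are positive, then $D_t$ does not vanish at the zeros of $C$, and $\re(D_t/C)>0$ on the rest of $\mathcal D$ by \eqref{small}. So $r(c_t)<1$. If some $f_k(t)$ is zero, then $D_t(s_k)=0$ and $r(c_t)\ge1$.

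Suppose finally that no $f_j(t)$ is zero and that $f_k(t)<0$. By \eqref{small} and \eqref{ratio}, $D_t$ has no zero on $\partial\mathcal D$. This remains true when $\eta$ is replaced by any $\eta'\in(0,\eta]$, so the number of zeros inside $\mathcal D$ does not depend on $\eta'$. As $\eta'\to0$, the zero near $s_k$ is
\[
s_k+\eta'f_k(t)(s_k-1)+O(\eta'^2),
\]
which lies inside $\mathcal D$. Hence $r(c_t)>1$.

\emph{Second statement.} After dividing the $f_k$ and $\theta$ by a common integer, we may assume that all coefficients of the $f_k$ have modulus at most one. In Lemma~\ref{lem:gadget}, take $m=p$ and $g_k=f_k$; the order $L$ is chosen below. Let $B$ have the entries $1-1/L$ on the superdiagonal and zeros elsewhere. Let $S_0$ be the stochastic matrix that sends $l$ to $l+1$ for $l<L$, and all other nodes to $L$. Put
\[
S:=\Bigl(1-\frac1L\Bigr)S_0+\frac{ee^T}{L\nu},\qquad\delta:=\frac1{2L\nu}.
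\]
The hypotheses of the lemma hold. Since $S_0^L=ee_L^T$, the matrix $S$ is nilpotent modulo $\spn(e)$, so $\det(I-sS)=1-s$. Therefore
\[
\chi_{c_t}(s)=1-s^LP_t(s),\qquad P_t(s):=\gamma(s-q)^2\sum_{k=1}^pf_k(t)s^k,
\]
with $\delta^{p+5}/3\le\gamma\le\delta^{p+5}$. By Lemma~\ref{lem:unif}, $r(c_t)=0$ if and only if $\chi_{c_t}$ is constant, that is, if and only if all $f_k(t)$ vanish.

Suppose that $\max_k|f_k(t)|\ge\theta$. On the unit circle, $\eps\le|s-q|\le2$. Together with Cauchy's estimate, this gives
\[
\gamma\eps^2\theta\le\|P_t\|\le4\gamma p(n+1)^2 .
\]
Thus $\bigl|\log\|P_t\|\bigr|=O\bigl(p\log(Lpn)+\log(1/(\eps\theta))\bigr)$, which grows only logarithmically in $L$. We can therefore choose $L$, polynomially bounded in $p$, $n$, $T/\eps$ and $\log(1/\theta)$, so that \eqref{Lbig} holds for all these $t$ with $\ell=p+2$ and $\varrho=\eps/T$. Then $\chi_{c_t}$ has a zero with $|s-1|<\eps/T$, and $r(c_t)>T$.
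\end{proof}

Two cases of the second statement, with $n=1$ and $\theta=1$, are worth recording. With $f_1=t_1t'_1-1$ and $b=c_{(1,1)}$, we get
\[
r(b)=r(b^T)=0,\qquad r(b^S)>T .
\]
So averaging two optimal forms can make the solution unstable. With $f_1=t_1$ and $f_2=t'_1$, we get $r(b^S)=0$, while every desymmetrization has factor above $T$. So the second part of Theorem~\ref{th:depth} fails for the Perron iteration.

These examples exist for arbitrarily small $\eps$. They do not conflict with the limit theorem of \cite{MP}, since their dimension grows as $\eps\to0$. We also stress that they concern the local convergence factor. An $\eps$-uniform problem has an explicit solution, which the Perron iteration reaches in one step if it is started exactly at $0$.

\section{On the complexity of the choice}\label{sec:compl}
We use two known $\ER$-complete problems. In \emph{simple order type realizability} \cite{Mn,Sh,Mat}, a sign $\pm1$ is given for every triple $i<j<k$ of indices in $\{1,\dots,n\}$, and one asks for $n$ points of the plane whose triples have these orientations. In \emph{ETR-INV} \cite{AAM}, one asks whether a system of equations of the types $X=1$, $X+Y=Z$ and $XY=1$ has a solution with all variables in $[1/2,2]$. Recall that $\mathrm{NP}\subseteq\ER$.

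\begin{theorem}\label{th:compl}
Consider MBTs with rational data satisfying \eqref{ass}, and let $w$ be the Perron vector of $R^T$.
\begin{enumerate}
\item Deciding whether some $c\in\B$ has $r(c)<1$ is $\ER$-complete. So is deciding whether some $c\in\B$ has $r(c)=0$.
\item For each fixed $T\ge1$, it is NP-hard to distinguish the problems in which some desymmetrization has $r(c)=0$ from those in which $r(c)>T$ for all $c\in\B$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns a rational form with $r(c)\le T$ on every problem of the first kind.
\end{enumerate}
For every fixed rational $\eps\in(0,1)$, the hardness statements hold already for $\eps$-uniform problems with $R>0$, and with any choice of $w>0$.
\end{theorem}
\begin{proof}
We first prove membership in $\ER$. The vector $y^*$ is characterized by \eqref{opt} and $0<y<e$, and $w$ by being a positive eigenvector of $R^T$. Membership of $c$ in $\B$ is given by linear constraints. By Lemma~\ref{lem:jac}, $J=J_c$ is characterized by $\sigma^TJ=0$ and $(I-H)J+c(\cdot,y^*)=y^*v^T$ for some $v$. The condition $\rho(J)<1$ is equivalent to the existence of $X=YY^T$ with $X-J^TXJ=I$. The condition $\rho(J)=0$ is equivalent to $J^N=0$, which we write using the successive powers of $J$ as unknowns. In both cases we obtain an existential formula of polynomial length.

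The orientation of three points $(t_i,t'_i)$, $(t_j,t'_j)$, $(t_k,t'_k)$ is the sign of
\[
(t_j-t_i)(t'_k-t'_i)-(t_k-t_i)(t'_j-t'_i),
\]
which is biaffine. Every point configuration can be scaled into $[-1,1]^2$. So the first part of Theorem~\ref{th:univ} reduces simple order type realizability to the existence of a form with $r(c)<1$.

Given an instance of ETR-INV, write its variables as $(5+3t_i)/4$, add the equations $t_i-t'_i=0$, and use the primed copy for the second factor of each product. The system is now biaffine. The second part of Theorem~\ref{th:univ} reduces it to the existence of a form with $r(c)=0$.

For the last statement we may assume that $T$ is an integer. We use the NP-complete problem \textsc{Partition}: given positive integers $k_1,\dots,k_n$ with sum $W$, decide whether $\sum_i\pm k_i=0$ for some choice of signs. Apply the second part of Theorem~\ref{th:univ} with
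\[
f_i=t_it'_i-1\quad(1\le i\le n),\qquad f_{n+1}=\frac1W\sum_ik_it_i,\qquad\theta=\frac1{2W}.
\]
A solution of \textsc{Partition} gives a vertex of the cube at which all $f_i$ vanish, and hence a desymmetrization with factor $0$. Conversely, suppose that $r(c_t)\le T$. Then $|f_i(t)|<\theta$ for all $i$, so $|t_i|>1-\theta$ and
\[
\Bigl|\sum_ik_i\operatorname{sign}t_i\Bigr|<2W\theta=1 .
\]
The sum is an integer, so the signs of the $t_i$ solve \textsc{Partition}. This proves the gap statement. An algorithm as in the theorem would also decide \textsc{Partition}: we run it for its allotted time, read $t$ from its output, and test the signs.
\end{proof}

\section{Conclusions}\label{sec:conc}
Under the assumptions \eqref{ass}, the choice of the mother plays very different roles in the two kinds of iteration. For the depth iteration, a priority order on the types is optimal, and the optimal factor can be located by linear programming once $x^*$ is known. For the Perron iteration, a suitable form gives local quadratic convergence on large random problems with high probability. Yet deciding whether any form has a convergence factor below one is $\ER$-complete, even when $x^*$ is known and the problem is arbitrarily close to critical. Symmetrization remains a cheap heuristic, but it has no worst-case guarantee relative to the best form, and neither has any other polynomial-time rule unless $\mathrm P=\mathrm{NP}$.

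Our results on the Perron iteration are local and refer to exact arithmetic. We have not studied how the form affects the basin of attraction, nor the running times obtained in practice with the forms of Section~\ref{sec:quad}.

\end{document}
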